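# The Cost of Residual Errors in Inexact Interior-Point Algorithms for Linear Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inexact interior-point algorithm of Freund, Jarre, and Mizuno accepts search directions with residuals in the feasibility equations. We ask how many iterations these residuals can cost. We assume that the centering parameter is bounded away from zero, and that the starting point has equal components and either is feasible or dominates an optimal solution. The worst-case number of iterations needed to reduce the complementarity gap by a factor $\epsilon$ is then $\Theta(n^2\ln(1/\epsilon))$, for $\epsilon$ below a fixed negative power of $n$. The lower bound holds for all primal and dual step lengths that keep the iterates in the algorithm's neighborhood. It holds even from a feasible start, on a program that exact directions solve in $O(n+\ln(1/\epsilon))$ iterations. From a feasible start, the number of iterations per digit is eventually $O(n+D^2)$, where $D$ is the diameter of the optimal set, and the order $D^2$ is attained. We also show that a variant with a random starting point and feedback on the accumulated residual needs only $O(n\ln n\ln(1/\epsilon))$ iterations in expectation, with no tightening of the tolerance.

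*AMS subject classification.* Primary: 90C05, Secondary: 90C51, 65K05.

*Key words.* Linear program, inexact search direction, residual, iteration complexity, lower bound, degeneracy.

## 1. Introduction

Freund, Jarre, and Mizuno [4] showed that the infeasible-interior-point algorithm of Kojima, Megiddo, and Mizuno [8] still converges when its Newton systems are solved with residual errors. Their tolerance involves the smallest singular value of the constraint matrix. It involves neither the dimension nor any measure of degeneracy, and it permits a feasible iterate to become infeasible.

### 1.1 The Cost of Inexactness

No iteration bound is given in [4]. In the experiments reported there, inexact and exact directions lead to almost the same iteration counts. We ask whether the tolerance guarantees this, and if not, how large the loss can be.

Mizuno and Jarre [11] proved a bound of $O(n^2)$ iterations per digit for a related method, and Zhou and Toh [18] did so for semidefinite programs. This is also the classical bound for exact directions from an infeasible start [10, 17], so these results reveal no loss. Another line of work keeps the feasibility equations exact and moves the error into the complementarity equation. There the bounds known for exact directions are retained [2, 5, 12, 13], and an arc search gives $O(n^{3/2})$ iterations per digit [7]. Lower bounds such as [1, 3, 15] concern feasible iterates. We know of no earlier lower bound on the cost of residual errors.

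We determine this cost. From a feasible centered start, the exact long-step method needs $O(n)$ iterations per digit [9]. We show that the errors admitted in [4] can force $\Omega(n^2)$ iterations per digit, whatever step lengths are used. The same holds from the usual large infeasible start, and both lower bounds have matching upper bounds. The constraint matrix may have orthonormal rows. The loss comes from nonunique optimal solutions.

The lower bound applies to methods whose target residuals are multiples of the initial residuals. We give a method outside this class that tolerates errors of the same size and needs $O(n\ln n)$ iterations per digit in expectation.

### 1.2 Outline

Section 2 states the problem and Section 3 the class of algorithms. Section 4 contains the upper bounds, which rest mostly on standard estimates. Section 5 proves the lower bound. Section 6 treats the faster method, and Section 7 concludes.

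### 1.3 Notation

We write $e$ for a vector of ones, $e_i$ for the unit vectors, and $X=\operatorname{diag}(x)$. The norms $\|\cdot\|$ and $\|\cdot\|_F$ are the Euclidean and Frobenius norms, and $A^\dagger$ is the pseudoinverse. A superscript $+$ marks the next iterate.

We write $u\equiv_p f$ if $Au=Af$, and $v\equiv_d g$ if $v-g$ lies in the range of $A^T$. If both relations hold, then $(u-f)^T(v-g)=0$, that is,

$$u^Tv=f^Tv+g^Tu-f^Tg. \tag{1}$$

The letter $C$ denotes positive constants that may change from line to line. They depend only on the parameters $\beta,\gamma,\chi_1,\chi_2,\chi_3$ introduced below.

## 2. The Problem

### 2.1 Formulation

We consider the pair

$$\min\{c^Tx: Ax=b,\ x\ge0\},\qquad \max\{b^Ty: A^Ty+s=c,\ s\ge0\}. \tag{2}$$

The matrix $A$ has full row rank and $n\ge2$ columns, and a number $0<\sigma\le\sigma_{\min}(A)$ is given. The initial residuals are

$$\bar b=Ax^0-b,\qquad \bar c=A^Ty^0+s^0-c. \tag{3}$$

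### 2.2 Assumptions

Until Section 6 we take $x^0=s^0=e$. Positive multiples of $e$ are reduced to this case by scaling $b$ and $c$. We assume one of the following.

- **(F)** *Feasible start:* $Ae=b$ and $A^Ty^0+e=c$.
- **(L)** *Large start:* some optimal solution satisfies $x^*\le e$ and $s^*\le e$.

Under (F), identity (1) gives $\|x^*\|_1+\|s^*\|_1=n$ for every optimal solution. In both cases, therefore, there are an optimal pair $(x^*,s^*)$ and a feasible pair $(x^f,s^f)$ with

$$\|x^*\|_1+\|s^*\|_1\le2n,\qquad 0\le x^f,s^f\le e. \tag{4}$$

## 3. A Class of Inexact Interior-Point Algorithms

### 3.1 The Neighborhood and the Step

Fix $\beta>1$ and $\gamma\in(0,1)$. A number $\eta\in[0,1]$ scales the tolerance. The value $\eta=1$ gives the largest tolerance allowed in [4], and $\eta=0$ gives exact directions.

An iterate $(x,y,s)$ with $x,s>0$ carries two numbers $t_1,t_2\in(0,1]$. We put $t=x^Ts/n$. The iterate belongs to the neighborhood $\mathcal N$ if

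$$Ax=b+t_1(\bar b+\tilde b),\quad A^Ty+s=c+t_2(\bar c+\tilde c),\quad \|\tilde b\|\le\tfrac12\eta\sigma,\quad\|\tilde c\|\le\tfrac12\eta, \tag{5}$$

$$Xs\ge (t/\beta)e,\qquad t/\beta\le t_1,t_2\le\beta t. \tag{6}$$

Both residuals are then bounded by multiples of $t$, so we measure progress by $t$.

**Algorithm 1** (General inexact method)

*Start with $t_1=t_2=1$, and repeat the following steps.*

1) *Choose $\lambda_1\in[0,t_1]$, $\lambda_2\in[0,t_2]$, and $\lambda_3\in[\gamma t,\beta t]$. Choose tolerances with*
$$\tfrac12\eta\sigma\lambda_1(1-t_1)\le\varepsilon_x\le\tfrac12\eta\sigma t_1,\qquad \tfrac12\eta\lambda_2(1-t_2)\le\varepsilon_s\le\tfrac12\eta t_2. \tag{7}$$

2) *Obtain a direction with*
$$\begin{gathered}\|A(x+\Delta x)-b-\lambda_1\bar b\|\le\varepsilon_x,\qquad \|A^T(y+\Delta y)+s+\Delta s-c-\lambda_2\bar c\|\le\varepsilon_s,\\ S\Delta x+X\Delta s=\lambda_3e-Xs.\end{gathered} \tag{8}$$

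3) *Choose $\alpha_x,\alpha_s\in[0,1]$ such that the following new iterate lies in $\mathcal N$:*
$$x^+=x+\alpha_x\Delta x,\qquad (y^+,s^+)=(y,s)+\alpha_s(\Delta y,\Delta s),$$
$$t_1^+=(1-\alpha_x)t_1+\alpha_x\lambda_1,\qquad t_2^+=(1-\alpha_s)t_2+\alpha_s\lambda_2 .$$

A *solver* is any rule that returns directions satisfying (8). The step lengths may be chosen with full knowledge of the direction, the program, and the solver.

### 3.2 The Rules of Freund, Jarre, and Mizuno

Let $2/(1+\beta)<\chi_1<\chi_2<\chi_3<1$ and $\gamma\le\chi_1$. We call the following choices the *FJM rules*.

First, $\gamma t\le\lambda_3\le\chi_1t$. For $i=1,2$, one takes $\lambda_i=\min\{t_i,\lambda_3\}$ if $t_i<2t/(1+\beta)$, and $\lambda_i=0$ otherwise.

Next, let $\bar\alpha\le1$ be maximal such that every common step length $\alpha\le\bar\alpha$ preserves (6) and gives $t(\alpha)\le(1-\alpha(1-\chi_2))t$. The step lengths actually used must achieve

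$$t^+\le(1-\bar\alpha(1-\chi_3))\,t. \tag{9}$$

Capping $\bar\alpha$ at a fixed positive number would affect only our constants.

The algorithm of [4], with $\nu_p=\nu_d=\eta$ and centering parameters $\gamma_k\ge\gamma$, is an instance of Algorithm 1 with these rules. Its tolerances [4, (31), (32)] satisfy (7), and its iterates stay in $\mathcal N$ by [4, Theorem 1a]. The constant choice $\gamma_k=\chi_1$ is always admissible there. That paper also permits $\gamma_k\to0$, which we do not treat.

### 3.3 The Main Results

Theorems 1 and 2 show that, for $\eta=1$, the worst-case iteration count of the FJM rules is $\Theta(n^2\ln(1/\epsilon))$ under each of (F) and (L), provided $\epsilon\le n^{-C}$. No other instance of Algorithm 1 has a smaller worst-case order.

Under (F), the count is $\Theta(\eta^2n^2\ln(1/\epsilon))$ for these $\epsilon$ and all $n^{-1/2}\le\eta\le1$. The classical bound $O(n\ln(1/\epsilon))$ survives if and only if $\eta=O(n^{-1/2})$.

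Theorem 3 gives the faster method for $\eta=1$.

## 4. Upper Bounds

**Theorem 1** *Consider Algorithm 1 with the FJM rules and any solver.*

a) *Under (F) or (L), $t^k\le\epsilon$ for all $k\ge Cn^2\ln(1/\epsilon)$.*

b) *Under (F), $t^k\le\epsilon$ for all $k\ge C(n+\eta^2n^2)\ln(1/\epsilon)$.*

c) *Under (F), let $D$ be the Euclidean diameter of the set of optimal pairs $(x,s)$. There is a $\bar t>0$, depending on the program, such that $t\le\bar t$ implies*
$$t^+\le\Big(1-\frac1{C(n+\eta^2D^2)}\Big)t .$$

We need three propositions. They are versions of estimates in [4, 8, 10, 17], in the forms that we use later.

**Proposition 1** *Let $x,s\ge0$ and $x^Ts\le2nt$, and let $t_1,t_2\in(0,1]\cap[t/\beta,\beta t]$. Suppose that*
$$x\equiv_p(1-t_1)x^*+t_1\tilde x,\qquad s\equiv_d(1-t_2)s^*+t_2\tilde s,\qquad e/5\le\tilde x,\tilde s\le3e .$$
*Then $\|x\|_1+\|s\|_1\le Cn$. In particular, this bound holds on $\mathcal N$.*

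**Proof:** Call the two right-hand sides $f$ and $g$. By (1) and (4),
$$t_1\tilde x^Ts+t_2\tilde s^Tx\le f^Ts+g^Tx=x^Ts+f^Tg\le Cnt .$$
For a point of $\mathcal N$, take $\tilde x=e+A^\dagger\tilde b$ and $\tilde s=e+\tilde c$. □

**Proposition 2** *Let $x,s>0$ and $Xs\ge(t/\beta)e$. If $S\Delta x+X\Delta s=q$, $\Delta x\equiv_pf$, and $\Delta s\equiv_dg$, then*
$$\|X^{-1}\Delta x\|,\ \|S^{-1}\Delta s\|\ \le\ \sqrt{\beta/t}\,\|(XS)^{-1/2}q\|+\frac\beta t\big(\|Sf\|+\|Xg\|\big).$$
*The first term is at most $C\sqrt n$ if $q=\lambda e-Xs$, $0\le\lambda\le t$, and $x^Ts\le2nt$.*

**Proof:** Let $G=(X^{-1}S)^{1/2}$, and let $\Pi$ be the orthogonal projector onto $G\ker A$. The equation $G\Delta x+G^{-1}\Delta s=(XS)^{-1/2}q$ gives
$$G\Delta x=\Pi\big((XS)^{-1/2}q-G^{-1}g\big)+(I-\Pi)Gf .$$
Multiply by $(XS)^{-1/2}$, and use $Gf=(XS)^{-1/2}Sf$ and $G^{-1}g=(XS)^{-1/2}Xg$. The bound for $\Delta s$ is symmetric. Finally, $\sum_i(\lambda-x_is_i)^2/(x_is_i)\le(\beta+2)nt$. □

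**Proposition 3** *Under the FJM rules, $1/\bar\alpha\le C(1+\|X^{-1}\Delta x\|_\infty^2)$.*

**Proof:** Put $u=X^{-1}\Delta x$ and $v=S^{-1}\Delta s$. Since $|u_i+v_i|\le\beta$, the number $\Omega=1+\max_i|u_iv_i|$ is at most $C(1+\|u\|_\infty^2)$. Let $\alpha\le\vartheta/\Omega$, where $\vartheta>0$ is a small constant. From
$$x_i(\alpha)s_i(\alpha)=(1-\alpha+\alpha^2u_iv_i)x_is_i+\alpha\lambda_3$$
we get
$$|t(\alpha)-(1-\alpha)t-\alpha\lambda_3|\le\alpha\vartheta t,\qquad \beta x_i(\alpha)s_i(\alpha)-t(\alpha)\ge\alpha t\big((\beta-1)\gamma-2\vartheta\big).$$
For small $\vartheta$, this gives the required decrease of $t$ and the first inequality in (6). Positivity follows by continuity. For $i=1,2$ we also have
$$\beta t(\alpha)-t_i(\alpha)\ge(1-\alpha)(\beta t-t_i)+\alpha(\beta\lambda_3-\lambda_i-\beta\vartheta t),$$
$$\beta t_i(\alpha)-t(\alpha)\ge(1-\alpha)(\beta t_i-t)+\alpha(\beta\lambda_i-\lambda_3-\vartheta t).$$
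In the first line, $\beta\lambda_3-\lambda_i\ge(\beta-1)\gamma t$. In the second line, if $\lambda_i=0$, then $\beta t_i-t\ge t(\beta-1)/(\beta+1)$, while $\alpha\le\vartheta$. If $\lambda_i>0$, then $\beta\lambda_i-\lambda_3\ge t\min\{1-\chi_1,(\beta-1)\gamma\}$. Both lines are therefore nonnegative for small $\vartheta$. □

**Proof of Theorem 1:** By (5), (7), and (8),
$$\Delta x\equiv_p(\lambda_1-t_1)(e-x^f)+f,\qquad \Delta s\equiv_d(\lambda_2-t_2)(e-s^f)+g,$$
with $\|f\|\le\eta t_1$ and $\|g\|\le\eta t_2$. Under (F) we take $x^f=s^f=e$, so the first terms vanish. Since $\|Su\|\le\|s\|_1\|u\|_\infty$, Propositions 1 and 2 give $\|X^{-1}\Delta x\|\le Cn$ in general and $\|X^{-1}\Delta x\|\le C(\sqrt n+\eta n)$ under (F). Proposition 3 and (9) now yield a) and b).

For c), subtract from $(\Delta x,\Delta s)$ the solution with $f=g=0$, whose scaled norm is at most $C\sqrt n$. The remainder $(x',s')$ satisfies $Sx'+Xs'=0$, $x'\equiv_pf$, and $s'\equiv_dg$. Put $\omega=\|X^{-1}x'\|=\|S^{-1}s'\|$, and suppose $\omega\ge1$.

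The two points $(x,s)\pm(x',s')/\omega$ lie between $0$ and $2(x,s)$. Their gaps are at most $nt$, and they satisfy the linear constraints up to $O(t)$. By compactness, both are within distance 1 of the optimal set once $t$ is below some $\bar t>0$. Hence $\|(x',s')\|\le(D/2+1)\omega$. By (1),
$$t\omega^2/\beta\le-(x')^Ts'=f^Tg-f^Ts'-g^Tx'\le C\eta t\,(1+D)\,\omega .$$
Thus $\omega\le C(1+\eta D)$, and Proposition 3 applies again. □

## 5. The Lower Bound

### 5.1 Two Linear Programs

Let $n\ge18$ and $3\le N\le n/2$. Split the variables into blocks of sizes $3$, $N$, and $n-3-N\ge n/3$, and put

$$A=\begin{bmatrix}H&0&0\\-\frac\delta3ee^T&I&0\end{bmatrix},\qquad H=\begin{bmatrix}1&-1&0\\0&1&-1\end{bmatrix},\qquad b=\begin{bmatrix}0\\ \xi^*e\end{bmatrix},\qquad y^0=0 .$$

Then $AA^T=\operatorname{diag}(HH^T,\,I+\frac{\delta^2}3ee^T)$, and we take $\sigma=\sigma_{\min}(A)=1$. The kernel of $A$ is spanned by $w=(e,\delta e,0)$ and the unit vectors of the third block.

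- The program $P_F$ has $\delta=\xi^*=\frac12$ and $c=e$. It satisfies (F). Its primal solution is $(0,e/2,0)$. Its optimal slacks are the vectors $(p,0,e)$ with $p\ge0$ and $e^Tp=3+N/2$. Hence $D=\sqrt2\,(3+N/2)$.
- The program $P_L$ has $\delta=-1$, $\xi^*=0$, $c=(0,0,e)$, and $N=\lfloor n/2\rfloor$. It satisfies (L) with $x^*=0$ and $s^*=c$.

In both programs, the first three slacks of the iterates grow to order $N$. Gu and Roos [6] showed earlier that such growth can occur along the perturbed central path under (L).

**Theorem 2** *Let $0<\eta\le1$.*

a) *For each of $P_F$ and $P_L$ there is a solver such that every run of Algorithm 1 satisfies*
$$\ln(1/t^k)\le C\Big(\ln n+\frac{k}{\eta^2N^2}\Big)\qquad\text{for all }k .$$
*In particular, if $\epsilon\le n^{-2C}$, then reaching $t^k\le\epsilon$ takes at least $\eta^2N^2\ln(1/\epsilon)/(2C)$ iterations. The solver satisfies all equations exactly, except for the first two primal ones.*

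b) *With exact directions and the FJM rules, the iterates for $P_F$ satisfy $t^k\le\epsilon$ for all $k\ge C\big(n\ln(4n/N)+\ln(1/\epsilon)\big)$.*

The idea is as follows. Centering keeps the mean of $x_1,x_2,x_3$ of order $t/N$, so positivity confines their differences to a disk of that radius. The solver moves the differences at a speed of order $\eta\lambda_1$. It chooses a direction that does not point inward and has no effect on the mean. The theorem of Pythagoras then bounds the sum of the squared step lengths.

### 5.2 The Solver

All iterates will have the form $x=(z,\xi e,\pi e)$ and $s=(p,\psi e,e)$, with $z,p\in\mathbb R^3$. Put
$$\bar z=\tfrac13e^Tz,\quad v=\frac{z-\bar ze}{t_1},\quad d=Z^{-1}p,\quad\Gamma=e^Td,\quad Q=e^TZ^{-1}e,\quad \ell=\frac{\lambda_1}{t_1},\quad\rho=\frac\eta8 .$$
We maintain the relations

$$\xi-\delta\bar z=\xi^*+t_1(1-\delta-\xi^*),\qquad A^Ty+s=c+t_2\bar c,\qquad\|v\|\le\rho, \tag{10}$$

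which hold at the start.

For $P_L$, Proposition 1 gives $\psi\le C$. Fix a constant $\kappa\in(0,1]$ so small that $\kappa\psi\le\gamma/(2\beta)$ in that case. Put $t^*=1/(4\beta^4n)$.

If $t_1>t^*$, let $h=0$. Otherwise choose $h\in\mathbb R^3$ with

$$\|h\|=1,\qquad e^Th=0,\qquad d^Th=0,\qquad v^Th\ge0. \tag{11}$$

Put $\phi=(1-\kappa)v+\kappa\rho h$. The solver returns the direction given by

$$\begin{aligned}x+\Delta x&=\Big((\ell\bar z+\zeta)e+\lambda_1\phi,\ \ \big(\ell\xi+(1-\ell)\xi^*+\delta\zeta\big)e,\ \ \lambda_3e\Big),\\ \Delta s&=\lambda_3X^{-1}e-X^{-1}S(x+\Delta x).\end{aligned} \tag{12}$$

The scalar $\zeta$ is determined by $w^T\Delta s=(\lambda_2-t_2)w^T\bar c$. By (11), we have $\lambda_1d^T\phi=(1-\kappa)\ell(e^Tp-\bar z\Gamma)$. The equation for $\zeta$ therefore reads

$$\zeta\Big(\Gamma+\frac{\delta^2N\psi}\xi\Big)=\lambda_3Q-\kappa\ell\bar z\Gamma+E, \tag{13}$$

where
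$$E=\frac{\delta N\lambda_3}{\xi}-(1-\kappa)\ell\,e^Tp-\delta N\psi\Big(\ell+(1-\ell)\frac{\xi^*}\xi\Big)+(t_2-\lambda_2)w^T\bar c .$$

We describe a primal step by the two numbers
$$a=\alpha_xt_1/t_1^+,\qquad \tau=a\ell\in[0,1].$$

**Proposition 4** *For a suitable $\Delta y$, the direction (12) satisfies (8). Every step preserves the form of the iterates and (10). Moreover,*

$$v^+=(1-\kappa\tau)v+\kappa\rho\tau h,\qquad \frac{\bar z^+}{t_1^+}=\frac{\bar z+a\zeta}{t_1}, \tag{14}$$

*and $r=\pi/t_1$ satisfies*

$$0<r\le3\beta,\qquad r^+\ge(1-\tau)r+\frac\gamma\beta a . \tag{15}$$

**Proof:** The complementarity equation holds by the definition of $\Delta s$. The third blocks of $\Delta s$ and $\bar c$ vanish. The choice of $\zeta$ thus gives $\Delta s\equiv_d(\lambda_2-t_2)\bar c$, so the dual equation can be satisfied exactly.

The last $N$ primal equations hold by (10) and $e^T\phi=0$. The first two have residual $\lambda_1H\phi$. While $t_1>t^*$, we have $v=\phi=0$. Afterwards $\|\phi\|\le\rho$ and $t_1\le\frac12$, so
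$$\|\lambda_1H\phi\|\le\sqrt3\,\rho\lambda_1\le\eta\lambda_1/4\le\varepsilon_x .$$

The update formulas follow from (12), the identity $(1-\alpha_x)t_1/t_1^+=1-\tau$, and $\lambda_3/t_1\ge\gamma/\beta$. The first formula in (14) gives $\|v^+\|\le\rho$. Finally, the third block has at least $n/3$ entries, so $\pi\le3t\le3\beta t_1$. □

**Proposition 5** *Let $t_1\le t^*$ and $Y=(N\bar z/t_1)^{1/2}$. Then $Y\le C\sqrt n$, and there is a constant $C_1\ge1$ such that*

$$Y^+\le(1-\tau/C_1)Y+C_1a . \tag{16}$$

**Proof:** By (6), we have $nt\le1$ and $t_2\le1/(4\beta^2)$. Also $\Gamma\ge e^Tp/(3\bar z)$. We first show that

$$e^Tp\ge N/C,\qquad \bar z\le Cnt/N,\qquad N\psi/\xi\le C\Gamma,\qquad E\le CNt. \tag{17}$$

For $P_F$, (10) gives $\xi=(1+\bar z)/2\ge\frac12$. Hence $N\psi\le2nt\le2$, and $e^Tp=3+N/2-N\psi/2\ge N/2$. It follows that $\min_iz_i\le2nt/N$, and so
$$\bar z\le\min_iz_i+t_1\|v\|\le Cnt/N .$$
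Thus $\Gamma\ge1/C$, while $N\psi/\xi\le4$. Only the first term of $E$ can be positive, and it is at most $\beta Nt$.

For $P_L$, (10) gives $\xi+\bar z=2t_1\le2\beta t$ and $e^Tp=N\psi-(N-3)t_2$. Hence $\psi\ge t/(\beta\xi)\ge1/(2\beta^2)$ and $e^Tp\ge N/(4\beta^2)$. Thus $\Gamma\ge N/(Ct)$, while $\psi/\xi\le\beta\psi^2/t\le C/t$. By the choice of $\kappa$,
$$E=-\frac{N\lambda_3}\xi+\kappa\ell\,e^Tp+(N-3)(\ell t_2+\lambda_2-t_2)\le N\Big(-\frac\gamma{2\beta}+\kappa\psi+t_2\Big)\le\beta Nt .$$
This proves (17), and with it $Y\le C\sqrt n$.

Since $Q\ge1/\bar z\ge N/C$, we have $E\le CtQ$. Now (13) and (17) give
$$\zeta\le CtQ/\Gamma-\ell\bar z/C .$$
By (6), $\Gamma=\sum_ip_iz_i/z_i^2\ge tQ^2/(3\beta)$. By (17), $\Gamma\ge N/(C\bar z)$. The geometric mean of these two bounds yields $tQ/\Gamma\le C(t\bar z/N)^{1/2}$. Inserting this into (14), we obtain
$$(Y^+)^2\le Y^2+CaY-\tau Y^2/C .$$
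Inequality (16) follows from $Y^+\le Y+((Y^+)^2-Y^2)/(2Y)$. □

### 5.3 Counting the Iterations

**Proof of Theorem 2:** a) We have $\ln(t_1/t_1^+)\le t_1/t_1^+-1=a(1-\ell)\le a$. By (15), $a\le C$, and summing (15) over any consecutive iterations gives

$$\sum_j a_j\le C\Big(1+\sum_j\tau_j\Big). \tag{18}$$

In particular, the algorithm cannot progress through steps with $\lambda_1=0$ alone.

Let $k_0$ be the first index with $t_1\le t^*$. Then $t_1^{k_0}\ge t^*/C$. Let $k_1$ be the first index with $\sum_{k_0\le j<k_1}\tau_j\ge C_1\ln n$. By (18), $\ln(1/t_1^k)\le C\ln n$ for $k\le k_1$. If $k_0$ or $k_1$ does not exist, this bound holds for all $k$ and we are done.

Put $C_2=C_1\beta/\gamma$, $C_3=3\beta C_1C_2$, and $V=Y-C_2r$. From $k_0$ on, (15) and (16) give
$$V^+-C_3\le V-C_3-\tau Y/C_1+C_2\tau r\le(1-\tau/C_1)(V-C_3).$$
Since $V^{k_0}\le C\sqrt n$, we get $V^k\le C$, and hence $Y^k\le C$, for all $k\ge k_1$. As $z>0$, these iterates satisfy

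$$\|v\|\le\|z\|/t_1\le3\bar z/t_1\le C/N . \tag{19}$$

On the other hand, (11) and (14) imply
$$\|v^+\|^2\ge(1-2\kappa\tau)\|v\|^2+\kappa^2\rho^2\tau^2 .$$
Let $k>k_1$ and $T=\sum_{k_1\le j<k}\tau_j$. Summing the last inequality and using (19), we obtain
$$\sum_{k_1\le j<k}\tau_j^2\le\frac{C(1+T)}{\eta^2N^2}.$$
By the Cauchy–Schwarz inequality, the left side is at least $T^2/k$. Hence $T\le1+Ck/(\eta^2N^2)$. By (18) and (6), $\ln(1/t^k)\le C(\ln n+T)$, which proves a).

b) Exact directions keep the iterates feasible. The proof of Theorem 1 with $f=g=0$ shows that $t\le N/(4n)$ after $Cn\ln(4n/N)$ iterations. From then on, $N\psi/2\le nt\le N/4$, so $e^Tp\ge\frac12w^Ts$.

Feasibility gives $z=\bar ze$, and $\Delta x$ agrees with some multiple $\zeta'w$ on the first two blocks. Let $q=\lambda_3e-Xs$. Then $|q_i|\le\beta x_is_i$, and $w^T\Delta s=0$ gives
$$|\zeta'|\,e^Tp/\bar z\le|\zeta'|\,w^TX^{-1}Sw=|w^TX^{-1}q|\le\beta\,w^Ts .$$
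Thus $|\zeta'|\le2\beta\bar z\le4\beta\xi$. On the third block, $\Delta x_i=q_i$. Hence $\|X^{-1}\Delta x\|_\infty\le2\beta$, and Proposition 3 gives $\bar\alpha\ge1/C$. □

**Remark 1:** The primal residual of the solver is $\lambda_1A(\phi,0,0)$. If the equations $Ax=b$ are replaced by an equivalent system with orthonormal rows, this residual has norm at most $\rho\lambda_1$, and the proof is unchanged. So Theorem 2 also holds with $\sigma_{\min}(A)=\sigma_{\max}(A)=1$.

## 6. A Faster Algorithm with the Same Tolerance

In Section 5, the perturbed central path is very sensitive to $\tilde b$. We now use a random starting point to make this sensitivity small on average, and a feedback term to keep the solver from moving the iterates away from the chosen path.

The feedback is the unit-vector law familiar from sliding-mode control [16]. It changes each right-hand side by no more than the tolerance. We use the convention $0/\|0\|=0$.

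**Algorithm 2** (Inexact method with feedback)

*Let $\nu=\lceil\ln n\rceil$. Draw $\theta_1,\dots,\theta_n$ independently from the density proportional to $(1-\theta^2)^\nu$ on $(-1,1)$. Set $x_i^0=\exp(\theta_i)$, $s_i^0=\exp(-\theta_i)$, $y^0=0$, and $\mu=1$, and define $\bar b,\bar c$ by (3). Repeat the following steps.*

1) *Compute $r_p=Ax-b-\mu\bar b$ and $r_d=A^Ty+s-c-\mu\bar c$. Set $\varepsilon_x=\sigma\mu/2$ and $\varepsilon_s=\mu/2$.*

2) *Obtain a direction with*
$$\Big\|A(x+\Delta x)-b-\frac\mu2\bar b+\varepsilon_x\frac{r_p}{\|r_p\|}\Big\|\le\varepsilon_x,$$
$$\Big\|A^T(y+\Delta y)+s+\Delta s-c-\frac\mu2\bar c+\varepsilon_s\frac{r_d}{\|r_d\|}\Big\|\le\varepsilon_s,$$
$$S\Delta x+X\Delta s=\frac\mu2e-Xs .$$

3) *Take the common step length*
$$\alpha=\big(12n+3\|X^{-1}\Delta x\|^2+3\|S^{-1}\Delta s\|^2\big)^{-1},$$
*and set $\mu^+=(1-\alpha/2)\mu$.*

These tolerances are the largest ones in (7) for $\eta=1$ and $t_1=t_2=\mu$. In this section all constants are absolute.

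**Theorem 3** *Suppose that (2) has pairs as in (4), as it does under (F) or (L). Let $0<\epsilon\le\frac12$. There is a function $K(\theta)$ with*
$$\mathbb E\,K(\theta)\le Cn\ln n\,\ln(1/\epsilon)$$
*such that Algorithm 2 reaches $\mu\le\epsilon$ within $K(\theta)$ iterations for every solver, including one that knows $\theta$. All iterates satisfy $x,s>0$ and*

$$\|Xs-\mu e\|\le\frac\mu2,\qquad\|r_p\|\le\frac{\sigma\mu}{6n},\qquad\|r_d\|\le\frac\mu{6n}. \tag{20}$$

For $t\in(0,1]$, let $(\hat x,\hat y,\hat s)$ be the solution of
$$A\hat x=b+t\bar b,\qquad A^T\hat y+\hat s=c+t\bar c,\qquad\hat X\hat s=te,\qquad\hat x,\hat s>0 .$$
It exists and is unique because the perturbed programs are strictly feasible [9]. It is smooth in $(t,\theta)$ by the implicit function theorem. Proposition 1 gives $\|\hat x\|_1+\|\hat s\|_1\le Cn$.

Let $\dot x,\dot s$ be the derivatives of $\hat x,\hat s$ with respect to $t$, and let $P$ be the orthogonal projector onto the range of $\hat XA^T$. Define
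$$\Lambda(t)=\|\hat S\dot x\|^2+\|\hat X\dot s\|^2,\qquad \Theta(t)=\|P\hat S\|_F^2+\|(I-P)\hat X\|_F^2 .$$
Here $\Lambda$ measures the speed of the path, and $\Theta$ measures its sensitivity to residual errors.

**Proposition 6** *The iterates are positive and satisfy (20). In each iteration,*
$$1/\alpha\le C\big(n+\Lambda(t)+\Theta(t)\big)\qquad\text{for all }t\in[\mu^+,\mu].$$

**Proof:** We prove (20) by induction. Put $u=X^{-1}\Delta x$ and $v=S^{-1}\Delta s$. Positivity is preserved since $\alpha\|u\|,\alpha\|v\|<1$. Next,
$$\|X^+s^+-\mu^+e\|\le(1-\alpha)\frac\mu2+\frac{3\mu}4\alpha^2\big(\|u\|^2+\|v\|^2\big)\le\frac{\mu^+}2 .$$
The feedback term gives
$$\|r_p^+\|\le\big|(1-\alpha)\|r_p\|-\alpha\varepsilon_x\big|+\alpha\varepsilon_x\le\max\{(1-\alpha)\|r_p\|,\,2\alpha\varepsilon_x\}\le\frac{\sigma\mu^+}{6n}.$$
The same argument applies to $r_d$. This proves (20), and Proposition 1 gives $\|x\|_1+\|s\|_1\le Cn$.

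Now let $t\in[\mu^+,\mu]$, so that $0\le\mu-t\le\mu/(24n)$. We have
$$x-\hat x\equiv_p(\mu-t)(x^0-x^f)+A^\dagger r_p,\qquad s-\hat s\equiv_d(\mu-t)(s^0-s^f)+r_d .$$
Both right-hand sides have maximum norm at most $Ct/n$. With $a_i=x_i/\hat x_i$ and $a_i'=s_i/\hat s_i$, identity (1) therefore gives
$$-Ct\le(x-\hat x)^T(s-\hat s)=t\sum_i\Big[\big(\sqrt{a_ia_i'}-1\big)^2-\big(\sqrt{a_i}-\sqrt{a_i'}\big)^2\Big].$$
The first squares sum to at most $\|Xs/t-e\|^2\le1$, and $a_ia_i'\in[\frac12,2]$. Hence $a_i,a_i'\le C$.

By Step 2 and (20),
$$\Delta x\equiv_p-\tfrac\mu2\dot x+\mu f,\qquad\Delta s\equiv_d-\tfrac\mu2\dot s+\mu g,\qquad\|f\|,\|g\|\le2 .$$
In these relations we may replace $f$ by $f'=\hat XP\hat X^{-1}f$ and $g$ by $g'=\hat S(I-P)\hat S^{-1}g$. Then $\hat Sf'=P\hat Sf$ and $\hat Xg'=(I-P)\hat Xg$. Since $x\le C\hat x$ and $s\le C\hat s$, Proposition 2 yields $\|u\|^2+\|v\|^2\le C(n+\Lambda+\Theta)$. □

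**Proposition 7** *For every $t_0\in(0,1)$ and every $\theta$,*
$$\int_{t_0}^1\Lambda(t)\,\frac{dt}t\le n\ln(1/t_0)+Cn .$$
*For every $t\in(0,1]$, we have $\mathbb E\,\Theta(t)\le Cn\ln n$.*

**Proof:** From $\hat S\dot x+\hat X\dot s=e$ we get $\Lambda=n-2t\,\dot x^T\dot s$. The vectors $f=x^0-x^f$ and $g=s^0-s^f$ do not depend on $t$ and have maximum norm at most 3. By (1),
$$\dot x^T\dot s=\frac d{dt}\big(f^T\hat s+g^T\hat x-t\,f^Tg\big).$$
The expression in parentheses is at most $Cn$ in absolute value. This proves the first claim.

For the second claim, fix $t$ and let $u=\hat X^{-1}\partial\hat x/\partial\theta_i=-\hat S^{-1}\partial\hat s/\partial\theta_i$. Differentiating the linear equations gives
$$\partial\hat x/\partial\theta_i\equiv_ptx_i^0e_i,\qquad \partial\hat s/\partial\theta_i\equiv_d-ts_i^0e_i .$$
Hence $Pu=x_i^0\hat s_iPe_i$ and $(I-P)u=s_i^0\hat x_i(I-P)e_i$. Since $x_i^0,s_i^0\ge\frac13$,
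$$\frac{\partial(\hat x_i-\hat s_i)}{\partial\theta_i}=(\hat x_i+\hat s_i)u_i\ge\frac13\big(P_{ii}\hat s_i^2+(1-P_{ii})\hat x_i^2\big).$$
Summing over $i$ bounds $\Theta$ by three times the divergence of $\hat x-\hat s$ with respect to $\theta$.

We now integrate by parts, as in Stein's identity [14]. The density vanishes on the boundary of the cube, so
$$\mathbb E\,\Theta\le3\,\mathbb E\sum_i\frac{2\nu\theta_i}{1-\theta_i^2}(\hat x_i-\hat s_i)\le Cn\nu\;\mathbb E\max_i\frac1{1-\theta_i^2}.$$
Since $\int_{-1}^1(1-\theta^2)^\nu d\theta\ge2/(\nu+1)$, we have $\mathbb E(1-\theta_i^2)^{-\nu}\le\nu+1$. By Jensen's inequality, the last expectation is at most $(n(\nu+1))^{1/\nu}\le6$. □

**Proof of Theorem 3:** Each iteration has $\int_{\mu^+}^\mu dt/t\ge\alpha/2$, and $\mu>\epsilon$ implies $\mu^+>\epsilon/2$. By Proposition 6, the number of iterations with $\mu>\epsilon$ is at most
$$K(\theta)=C\int_{\epsilon/2}^1\big(n+\Lambda(t)+\Theta(t)\big)\frac{dt}t .$$
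This quantity does not depend on the solver, and Proposition 7 bounds its expectation. □

## 7. Concluding Remarks

The tolerance of [4] ensures convergence regardless of degeneracy, but degeneracy reappears in the iteration count. From a feasible start, an optimal set of diameter $D$ can cost of order $\eta^2D^2$ iterations per digit, and $D$ can be of order $n$. Within Algorithm 1, no choice of targets or step lengths avoids this. Algorithm 2 shows that the tolerance itself does not force the quadratic order.

Our lower bound concerns the worst errors that the stopping test accepts. We do not claim that a particular Krylov method produces them, so there is no conflict with the experiments in [4]. The bound does show that an explanation of those experiments must use more about the solver, or about the programs, than the residual test.

Algorithm 2 takes short steps and is not meant for implementation as it stands. We do not know whether its randomization or its factor $\ln n$ can be removed.
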